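# Sharp Limits of Norm-Linear Scalarizations for Proper Efficient Points of Random Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Benson proper efficient points $x_0$ are strict minimizers of a strictly increasing function $f(x-x_0)+\alpha\|x-x_0\|$. The feasible set consists of $N$ independent uniform points of $[0,1]^n$, ordered componentwise, and $N\to\infty$ with $n$ fixed. We find the limiting share of such points for every absolute or strictly convex norm. For inner product norms and for $\ell_p$ norms with $1<p\le\infty$, it equals $(n-1)!/n^{n-2}$, which is less than $e$ times the share reached by weighted sums. The loss persists when the norm is chosen separately for each point. In expectation, all inner product norms together reach a share $\exp(-n+\sqrt n+O(\log n))$. For fixed $1<p<\infty$, all weighted $\ell_p$ norms together reach $\exp(-n+(c_p+o(1))n^{1/p})$, with an explicit $c_p$. These are also the shares of points at which the strict separation property holds.

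## 1 Introduction

Weighted sums miss proper efficient points of nonconvex sets. Gasimov [11] and Kasimbeyli [15, 16] proposed to recover them by adding a multiple of the norm, that is, by solving

$$\min_{x\in A}\ f(x-x_0)+\alpha\|x-x_0\|. \tag{1}$$

García-Castaño, Melguizo-Padial and Parzanese [10] proved that proper efficient points of nine types solve such a problem whenever a strict separation property (SSP) holds. For Benson points they obtained a characterization under SSP. Related separation conditions are studied in [8, 12, 13], and separation by finitely many cones in [9]. The norm is known to matter: separation from all conic neighbourhoods is tied to the ordering cone being a Bishop–Phelps cone for the given norm [17], as the orthant is for $\ell_1$. These results are qualitative. We know of no estimate of how often SSP holds, or of how much a weaker hypothesis could gain.

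We answer both questions for the classical model of a nonconvex efficient set, a large uniform sample from the cube. On a finite set, SSP holds at exactly those Benson points that (1) reaches, so no weaker hypothesis gains anything. For every absolute or strictly convex norm, we compute the limiting share of these points from finitely many faces of the dual ball. For the Euclidean norm it is $2/3$ with three objectives, $3/8$ with four, and about $0.0036$ with ten. In each case it is the share that weighted sums reach with one objective fewer.

This loss might be blamed on a norm that is badly scaled for the point in question. We therefore also let every point choose its own norm. The share then grows from about $e^{-n}$ to only $e^{-n+\sqrt n}$, up to polynomial factors, even if all inner product norms are allowed. For the weighted versions of an absolute norm, we identify the logarithm of the gain, up to an explicit error, with the mean norm of a centred exponential vector.

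The number of efficient points of a sample goes back to [3], and the number of vertices of its convex hull is computed in [1]. The share of weighted sums follows from these two results, and we do not claim it as new. Logarithmic coordinates and Poisson limits are standard in this area [2, 5]. So are $\varepsilon$-nets [18] and estimates of caps through exponential variables [7]. Our contribution is the analysis of the curved regions cut out by (1): their degeneration for a fixed norm, and their least volume when the norm varies.

Section 2 fixes the terminology and relates SSP to (1). Section 3 treats a fixed norm; its main result is Theorem 3.3. Section 4 treats norms depending on the point, in Theorems 4.1 and 4.3.

## 2 Notation and preliminary facts

We work in $\mathbb R^n$, $n\ge2$, ordered by $\mathcal C=\mathbb R^n_+$. We write $\mathbb R^n_{++}$ for the interior of $\mathcal C$, $e_i$ for the unit vectors, $\mathbf 1=\sum_i e_i$, and $x\circ y$ for the coordinatewise product. The Euclidean norm is $|\cdot|$. We put $Q_R=[0,R]^n$ and $\Delta_m=\{u\in\mathbb R^m_+:\sum_i u_i=1\}$. The letter $\kappa$ denotes absolute constants.

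A norm is *absolute* if it is invariant under changes of sign of the coordinates. Such a norm is nondecreasing in each $|x_i|$.

The set of efficient points of $A$ is $\mathrm{Min}(A,\mathcal C)$. A point $x_0\in A$ is *Benson proper efficient* if $\overline{\mathrm{cone}}(A-x_0+\mathcal C)\cap(-\mathcal C)=\{0\}$.

**Definition 1** ([10]). Let $S$ be the unit sphere of a norm. A pair of cones $(\mathcal K_1,\mathcal K_2)$ has *SSP* if the sets $\mathrm{co}(\mathcal K_1\cap S)$ and $\mathrm{co}((\mathrm{bd}(\mathcal K_2)\cap S)\cup\{0\})$ are at positive distance.

The parameters allowed in [10] satisfy $\alpha>0$ and $f(x)>\alpha\|x\|$ on $\mathcal C\setminus\{0\}$. After division by $\alpha$, they give the family

$$\mathcal G(\|\cdot\|)=\{x\mapsto f\cdot x+\|x\| \;:\; f_i>\|e_i\|\text{ for all } i\}.$$

**Definition 2.** A *scalarizing family* is a family $\mathcal G$ of sublinear functions on $\mathbb R^n$ that are nonpositive on $-\mathcal C$. We put

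$$\mathrm{Sc}(A,\mathcal G)=\{x_0\in A:\text{ some } g\in\mathcal G \text{ satisfies } g(x-x_0)>0\text{ for all }x\in A\setminus\{x_0\}\}.$$

This set is contained in $\mathrm{Min}(A,\mathcal C)$. All nine cases of [10, Corollary 3.7] have the conclusion $x_0\in\mathrm{Sc}(A,\mathcal G(\|\cdot\|))$.

**Proposition 2.1.** *Let $\|\cdot\|$ be a norm, $A$ a finite set, and $x_0\in\mathrm{Min}(A,\mathcal C)$. Then $x_0$ is Benson proper efficient. Moreover, $(-\mathcal C,\overline{\mathrm{cone}}(A-x_0+\mathcal C))$ has SSP if and only if $x_0\in\mathrm{Sc}(A,\mathcal G(\|\cdot\|))$.*

*Proof.* Take $x_0=0$. The cone $\mathcal K=\overline{\mathrm{cone}}(A+\mathcal C)$ is the finite union of the closed cones $\mathbb R_+a+\mathcal C$, $a\in A$. If one of them meets $-\mathcal C\setminus\{0\}$, then $a\in-\mathcal C\setminus\{0\}$, contrary to efficiency. This proves the first claim. The "only if" part is now [10, Corollary 3.8].

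Conversely, suppose that $g=f+\|\cdot\|\in\mathcal G(\|\cdot\|)$ is positive on $A\setminus\{0\}$. It is negative on $-\mathcal C\setminus\{0\}$. For $\lambda\ge0$, $a\in A$ and $c\in\mathcal C$ with $\lambda a+c\ne0$, we get $g(\lambda a+c)\ge\lambda g(a)-g(-c)>0$. Thus $f>-1$ on $(\mathcal K\cap S)\cup\{0\}$, whereas the maximum of $f$ on the compact set $(-\mathcal C)\cap S$ is less than $-1$. SSP follows. ∎

From now on, $A_N$ is a set of $N$ independent uniform points of $[0,1]^n$.

**Definition 3.** The *lower share* $\underline s(\mathcal G)$ and the *upper share* $\overline s(\mathcal G)$ are the lower and upper limits, as $N\to\infty$, of

$$\frac{\mathbb E\,\#\mathrm{Sc}(A_N,\mathcal G)}{\mathbb E\,\#\mathrm{Min}(A_N,\mathcal C)}.$$

We say that $\mathcal G$ *has share* $s$ if both equal $s$ and $\#\mathrm{Sc}(A_N,\mathcal G)/\#\mathrm{Min}(A_N,\mathcal C)\to s$ in probability.

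We use three published results.

**(A)** [1] The convex hull of $N$ independent uniform points in a simple $m$-polytope with $v$ vertices has, in expectation, $(1+o(1))\,vm(m+1)^{1-m}(\log N)^{m-1}$ vertices.

**(B)** [14] Consider a probability measure and a class of sets of VC dimension at most $D$. With probability at least $1/2$, a sample of $\lceil\kappa(D/\varepsilon)\log(2D/\varepsilon)\rceil$ independent points meets every member of measure at least $\varepsilon$. We only need this for a semialgebraic class.

**(C)** [4] For the product of standard two-sided exponential laws, every Lipschitz function $F$ with $|\partial_iF|\le s<1$ for all $i$ satisfies $\mathrm{Ent}(e^F)\le\frac2{1-s}\mathbb E(|\nabla F|^2e^F)$. Here $\mathrm{Ent}(Y)=\mathbb E(Y\log Y)-\mathbb EY\log\mathbb EY$.

Throughout, $\zeta=(\zeta_1,\dots,\zeta_n)$ has independent coordinates, and each $\zeta_i+1$ is exponential with mean one. Suppose that $F$ is $L$-Lipschitz for $|\cdot|$ and $1$-Lipschitz in each variable. Put $\psi(s)=\log\mathbb Ee^{sF(\zeta)}$. Writing $\zeta_i+1$ as the modulus of a two-sided exponential variable, (C) gives $(\psi(s)/s)'\le2L^2/(1-s)$. Integration (Herbst's argument) yields

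$$\log\mathbb E\,e^{\alpha F(\zeta)}\le\alpha\,\mathbb EF(\zeta)+2\alpha L^2\log\frac1{1-\alpha},\qquad0<\alpha<1. \tag{2}$$

## 3 Limit theorems and scalarization for a fixed norm

We first express shares through a Poisson process $\Pi_t$ of intensity $t$ on $\mathbb R^n_+$. For $0<t<N$ and $\theta\in\Delta_n$, define $z=z(N,t,\theta)$ by $z_i=(t/N)^{\theta_i}$. Put

$$Z(g,z)=\{y\in\mathbb R^n_+: g(z\circ(y-\mathbf 1))\le0\}.$$

After division by $z$, this is the region that the other points must avoid if $g$ is to select $z$. It always contains $Q_1$. With $R$ ranging over the positive integers, let

$$\underline p(t,\theta)=\sup_R\liminf_N\mathbb P\big(\exists g\in\mathcal G: Z(g,z)\subset Q_R,\ \Pi_t\cap Z(g,z)=\emptyset\big),$$

$$\overline p(t,\theta)=\inf_R\limsup_N\mathbb P\big(\exists g\in\mathcal G:\Pi_t\cap Q_R\cap Z(g,z)=\emptyset\big).$$

Both events are open conditions on the finite configuration $\Pi_t\cap Q_R$, so they are measurable. Let $\sigma$ be the uniform probability on $\Delta_n$.

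**Lemma 3.1.** *Let $\mathcal G$ be a scalarizing family. Let $q_-,q_+$ be nonnegative measurable functions with $q_-\le\underline p$ and $\overline p\le q_+$ almost everywhere, and put $I_\pm=\int_{\Delta_n}\int_0^\infty q_\pm\,dt\,d\sigma$. Then*

$$I_-\le\underline s(\mathcal G)\le\overline s(\mathcal G)\le I_+ .$$

*If $I_-=I_+$, then $\mathcal G$ has this share.*

*Proof.* Put $S_N=\#\mathrm{Sc}(A_N,\mathcal G)$ and $\ell_N=(\log N)^{n-1}/(n-1)!$. Passing through the variables $-\log z_i$, we find

$$N\,dz=\ell_NJ_N(t)\,dt\,d\sigma,\qquad J_N(t)=\Big(1-\frac{\log t}{\log N}\Big)^{n-1},\qquad 0<t<N.$$

Here $J_N(t)\to1$, and $J_N(t)\le(1+|\log t|)^{n-1}$ for $N\ge3$.

We have $\mathbb ES_N=N\int p_N(z)\,dz$, where $p_N(z)$ is the probability that $z\in\mathrm{Sc}(A_{N-1}\cup\{z\},\mathcal G)$. Fix $t$, $R$, and $\theta$ with positive coordinates. For large $N$, the box $z\circ Q_R$ lies in the cube and has volume $tR^n/N$. The number of sample points in it converges in total variation to a Poisson variable. Given this number, the points are independent and uniform. After division by $z$, they therefore converge in total variation to $\Pi_t\cap Q_R$. Hence $\liminf p_N(z)\ge\underline p(t,\theta)$, and Fatou's lemma gives

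$$\liminf_N\mathbb ES_N/\ell_N\ge I_-. \tag{3}$$

Also $p_N(z)\le(1-t/N)^{N-1}\le e^{-t/2}$, so $\mathbb ES_N=O(\ell_N)$.

Next, $\mathbb ES_N(S_N-1)=N(N-1)\iint p_N(z,z')\,dz\,dz'$, where $p_N(z,z')$ is the probability that both points lie in $\mathrm{Sc}(A_{N-2}\cup\{z,z'\},\mathcal G)$. Both must be efficient, so $p_N(z,z')\le e^{-(t+t')/4}$ for $N\ge4$.

If $\theta\ne\theta'$, then $\sum_i\max(\theta_i,\theta_i')>1$, so the boxes $z\circ Q_R$ and $z'\circ Q_R$ overlap in volume $o(1/N)$. The two rescaled configurations thus converge jointly, in total variation, to independent Poisson processes. It follows that $\limsup p_N(z,z')\le\overline p(t,\theta)\,\overline p(t',\theta')$. The reverse Fatou lemma gives

$$\limsup_N\mathbb ES_N^2/\ell_N^2\le I_+^2. \tag{4}$$

For the single function $g(x)=\max_ix_i$, we have $\mathrm{Sc}=\mathrm{Min}$ and $\underline p=\overline p=e^{-t}$. So (3) and (4) recover the classical fact that $\#\mathrm{Min}(A_N,\mathcal C)/\ell_N\to1$ in $L^2$. For general $\mathcal G$, they now give the stated bounds. When $I_-=I_+$, they also give $S_N/\ell_N\to I_+$ in $L^2$. ∎

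We now introduce the constants that occur in the limit. For $m\ge1$, $r\ge1$ and $u\in\mathbb R^m_+$, put

$$h_{u,r}(x)=u_1\max(x_1,rx_1)+u_2x_2+\dots+u_mx_m.$$

Let $\Pi'_t$ be a Poisson process of intensity $t$ on $\mathbb R^m_+$, and define

$$p_{m,r}(t)=\mathbb P\big(\exists u\in\mathbb R^m_{++}: h_{u,r}(y-\mathbf 1)>0\ \ \forall y\in\Pi'_t\big),$$

$$p^*_{m,r}(t)=\mathbb P\big(\exists u\in\Delta_m: h_{u,r}(y-\mathbf 1)\ge0\ \ \forall y\in\Pi'_t\big),$$

$$\rho_m(r)=\int_0^\infty p_{m,r}(t)\,dt.$$

**Lemma 3.2.** *Let $m\ge1$ and $r\ge1$.*

1. *$\int_0^\infty p^*_{m,r}(t)\,dt=\rho_m(r)$.*
2. *$\rho_m(1)=m!/(m+1)^{m-1}$. For $m\geq2$, this is the share of the positive weighted sums on $\mathbb R^m$.*
3. *$\rho_m(1)\le\rho_m(r)\le\rho_{m-1}(1)$ for $m\ge2$.*
4. *If $r=\cosh^2\tau$ with $\tau>0$, then $\rho_2(r)=1-\dfrac{\tau\cosh\tau-\sinh\tau}{\sinh^3\tau}<1$.*

*Proof.* (1) Almost surely, for every $i$ some point of $\Pi'_t$ has $y_j<1$ for all $j\ne i$, because this region has infinite volume. A vector $u$ as in $p^*_{m,r}$ must therefore be strictly positive. For $0<c<1$, it then satisfies $h_{u,r}(y/c-\mathbf 1)>0$ on $\Pi'_t$. Since $\Pi'_t/c$ has intensity $c^mt$, we get $p_{m,r}(t)\le p^*_{m,r}(t)\le p_{m,r}(c^mt)$. Integrate and let $c\to1$.

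(2) For $m=1$ we have $p_{1,r}(t)=e^{-t}$. Let $m\ge2$. For weighted sums, the regions $Z(g,z)$ are bounded simplices and form a family independent of $z$. Thus $\underline p\ge p_{m,1}$, and compactness of $\Delta_m$ gives $\overline p\le p^*_{m,1}$. By Lemma 3.1, weighted sums have share $\rho_m(1)$.

The functionals minimized only at a given vertex of $\mathrm{co}(A_N)$ form a nonempty open convex set. This set meets at least one of the $2^m$ open orthants. If it meets two, it contains a vector with a zero coordinate. After deleting that coordinate, the vertex is efficient in the projected sample for some orthant of $\mathbb R^{m-1}$. The expected number of such vertices is $O((\log N)^{m-2})$. By symmetry, the expected number of all vertices is therefore $(1+o(1))\,2^m\rho_m(1)(\log N)^{m-1}/(m-1)!$. Now compare with (A).

(3) The first inequality follows from $h_{u,r}\ge h_{u,1}$. For the second, retain the points with $y_1<1$ and delete their first coordinate.

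(4) For $u=(s,1)$, the region $\{y\ge0:h_{u,r}(y-\mathbf 1)\le0\}$ consists of the unit square, a triangle of area $s/2$ above it, and a triangle of area $1/(2rs)$ to its right. The suprema of the areas of empty triangles of these two kinds are $E_1/t$ and $E_2/t$, with $E_1,E_2$ independent standard exponential variables. Hence $p_{2,r}(t)=e^{-t}\,\mathbb P(t^2<4rE_1E_2)$, and

$$1-\rho_2(r)=\mathbb Ee^{-2\sqrt{rE_1E_2}}=\int_0^\infty\frac{2s\,ds}{(1+2s\cosh\tau+s^2)^2}.$$

The second equality uses the substitution $E_1=x^2$, $E_2=s^2x^2$. To finish, differentiate the identity $\int_0^\infty(1+2s\cosh\tau+s^2)^{-1}ds=\tau/\sinh\tau$. ∎

Fix a norm, with dual unit ball $B^*$, and put

$$W=(\|e_1\|,\dots,\|e_n\|)+B^*\subset\mathbb R^n_+.$$

Then $\mathcal G(\|\cdot\|)$ consists of the functions $g_v(x)=\max_{w\in W}(v+w)\cdot x$ with $v\in\mathbb R^n_{++}$. For a permutation $\pi$, let $F^\pi_0=W$ and

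$$F^\pi_j=\{w\in W:w_{\pi(1)}=\dots=w_{\pi(j)}=0\}.$$

By the Hahn–Banach theorem, $F^\pi_j\ne\emptyset$ if and only if $\|\sum_{i\le j}e_{\pi(i)}\|=\sum_{i\le j}\|e_{\pi(i)}\|$. We always have $\emptyset\ne F^\pi_1\ne F^\pi_0$.

**Definition 4.** Let $k_\pi$ be the largest $k\le n-1$ with $F^\pi_k\ne\emptyset$. If $k_\pi\le n-2$, the coordinate $w_{\pi(k_\pi+1)}$ ranges over an interval $[a,b]$ with $a>0$ on $F^\pi_{k_\pi}$, and we put $r_\pi=b/a$. If $k_\pi=n-1$, we put $r_\pi=1$. The norm is *regular* if $F^\pi_{j-1}\ne F^\pi_j$ for every $\pi$ and $1\le j\le k_\pi$.

**Remark 1.** Strictly convex norms are regular, since $k_\pi=1$. Absolute norms are regular too: changing the sign of coordinate $\pi(j)$ in $B^*$ sends a point of $F^\pi_j$ to a point of $F^\pi_{j-1}\setminus F^\pi_j$.

**Theorem 3.3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $\mathcal G=\mathcal G(\|\cdot\|)$, and*

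$$\rho(\|\cdot\|)=\frac1{n!}\sum_\pi\rho_{n-k_\pi}(r_\pi).$$

*Then*

$$\frac{(n-1)!}{n^{n-2}}\le\underline s(\mathcal G)\le\overline s(\mathcal G)\le\rho(\|\cdot\|).$$

*If the norm is regular, then $\mathcal G$ has share $\rho(\|\cdot\|)$.*

*Proof.* Each chamber $0<\theta_{\pi(1)}<\dots<\theta_{\pi(n)}$ has $\sigma$-measure $1/n!$. Fix $t$, and fix $\theta$ in one chamber. Relabel the coordinates so that $\pi$ is the identity, and write $F_j=F_j^\pi$. Then $z_{j+1}/z_j\to0$ for all $j$.

Given $k$, retain the points of $\Pi_t$ with $y_1,\dots,y_k<1$ and delete their first $k$ coordinates. This gives a Poisson process $\Pi'_t$ of intensity $t$ on $\mathbb R^m_+$, where $m=n-k$. We index its coordinates by $k+1,\dots,n$.

*Step 1: $\overline p(t,\theta)\le p^*_{m,r}(t)$ for $k=k_\pi$ and $r=r_\pi$.*

If $k=n-1$, this follows from $Q_1\subset Z(g,z)$. Let $k\le n-2$ and fix $R$. Consider a realization for which, for infinitely many $N$, some $Z(g_{v^N},z)$ misses $\Pi_t\cap Q_R$. Put $\lambda=z_{k+1}+\sum_{i>k}v^N_iz_i$. Along a subsequence,

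$$z_{k+1}/\lambda\to\beta,\qquad v^N_iz_i/\lambda\to\eta_i\quad(i>k),\qquad\beta+\sum_{i>k}\eta_i=1.$$

Define $u_{k+1}=\beta a+\eta_{k+1}$, and $u_i=\eta_i$ for $i>k+1$. Then $u\ne0$.

Take $y\in\Pi_t\cap Q_R$ with $y_1,\dots,y_k<1$, and put $x=y-\mathbf 1$. Since $g_{v^N}(z\circ x)>0$, there are $w^N\in W$ with

$$0\le\sum_{i\le k}(v^N_i+w^N_i)\frac{z_i}\lambda|x_i|<\sum_{i>k}(v^N_i+w^N_i)\frac{z_i}\lambda x_i. \tag{5}$$

Along a further subsequence, $w^N\to w$. The right side of (5) tends to

$$(\beta w_{k+1}+\eta_{k+1})x_{k+1}+\sum_{i>k+1}\eta_ix_i,$$

which is therefore nonnegative.

If $\beta>0$, then $z_i/\lambda\to\infty$ for $i\le k$, so (5) forces $w_1=\dots=w_k=0$. Thus $w\in F_k$ and $a\le w_{k+1}\le b$. Whether or not $\beta=0$, the coefficient of $x_{k+1}$ lies in $[u_{k+1},ru_{k+1}]$. Hence $h_{u,r}(x_{k+1},\dots,x_n)\ge0$.

The vector $u$ does not depend on $y$, and we can normalize it to lie in $\Delta_m$. Apply the reverse Fatou lemma in $N$. Then let $R\to\infty$ and use compactness of $\Delta_m$. This proves Step 1.

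*Step 2.* Suppose that $1\le k\le k_\pi$ and $F_0\supsetneq\dots\supsetneq F_k$. We show that $\underline p(t,\theta)\ge p_{m,r}(t)$ in each of two cases:

- (a) $r=1$;
- (b) $k=k_\pi\le n-2$ and $r=r_\pi$.

Consider a realization in which no coordinate of any point equals $1$, and in which some $u\in\mathbb R^m_{++}$ satisfies $h_{u,r}(y-\mathbf 1)>0$ on $\Pi'_t$. Put

$$c^j=e_j\quad(j\le k),\qquad c^{k+1}=(0,u),\qquad c^{k+2}=(0,u)+(r-1)u_{k+1}e_{k+1}.$$

Then $\max_jc^j\cdot(y-\mathbf 1)>0$ for every $y\in\Pi_t$. We choose $v^N\in\mathbb R^n_{++}$ so that each $c^j$ is a limit of vectors $c^{j,N}$ that are positive multiples of elements of $z\circ(v^N+W)$.

In case (a), let $\lambda=\sqrt{z_kz_{k+1}}$. Put $v^N_iz_i=\lambda/N$ for $i\le k$, and $v^N_iz_i=\lambda u_i$ for $i>k$. For any $w\in F_k$, the vectors $z\circ(v^N+w)/\lambda$ tend to $c^{k+1}=c^{k+2}$.

In case (b), rescale $u$ so that $u_{k+1}=a$, and let $\lambda=z_{k+1}$. Put $v^N_iz_i=\lambda/N$ for $i\le k+1$, and $v^N_iz_i=\lambda u_i$ for $i>k+1$. For $w\in F_k$, the vectors $z\circ(v^N+w)/\lambda$ tend to $c^{k+1}$ if $w_{k+1}=a$, and to $c^{k+2}$ if $w_{k+1}=b$.

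In both cases $z\circ v^N=o(z_k)$. So for $j\le k$ and $w\in F_{j-1}\setminus F_j$, we have $z\circ(v^N+w)/(z_jw_j)\to e_j$. This completes the choice.

Every $y\in Z(g_{v^N},z)$ satisfies $c^{j,N}\cdot(y-\mathbf 1)\le0$ for all $j$. Since $\sum_jc^j\in\mathbb R^n_{++}$, these regions lie in a fixed $Q_R$ for large $N$. They also miss the finitely many points of $\Pi_t\cap Q_R$ for large $N$. Fatou's lemma, followed by the supremum over $R$, proves Step 2.

For any norm, case (a) applies with $k=1$. Lemmas 3.1 and 3.2 then give $\underline s(\mathcal G)\ge\rho_{n-1}(1)=(n-1)!/n^{n-2}$, and Step 1 gives the upper bound. For a regular norm, Step 2 applies with $k=k_\pi$ and $r=r_\pi$. By Lemma 3.2(1), the two integrals in Lemma 3.1 then agree. ∎

**Corollary 3.4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$.*

1. *Suppose that the norm is differentiable at every $e_i$ and that $\|e_i+e_j\|<\|e_i\|+\|e_j\|$ for $i\ne j$. Then the proportion of Benson proper efficient points of $A_N$ at which the SSP of Proposition 2.1 holds tends in probability to $(n-1)!/n^{n-2}$. This is $(1+1/n)^{n-1}<e$ times the share of weighted sums.*
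2. *If the norm is regular, then $\mathcal G(\|\cdot\|)$ has share $1$ if and only if $\|\sum_{i\ne j}e_i\|=\sum_{i\ne j}\|e_i\|$ for every $j$.*

*Proof.* In (1), $k_\pi=1$ and $F^\pi_1$ is a single point. The norm is therefore regular with $r_\pi=1$, and Theorem 3.3 and Proposition 2.1 apply. For (2), Lemma 3.2 shows that $\rho_m(r)=1$ exactly when $m=1$. ∎

Part (1) covers all inner product norms and all $\ell_p$ norms with $1<p\le\infty$. For these norms, the proof shows that (1) degenerates to a hybrid method in the sense of [6]: one objective is constrained, and a weighted sum of the others is minimized.

**Example 1.** Let $\|x\|$ be the sum of the $k$ largest numbers $|x_i|$, where $1\le k\le n-1$. Then $k_\pi=k$ and $r_\pi=1$. The share is $\rho_{n-k}(1)$, that of weighted sums with $k$ objectives fewer.

On $\mathbb R^3$, the norm $(1-\beta)\|x\|_\infty+\beta\|x\|_1$ with $0\le\beta<1$ has $k_\pi=1$ and $r_\pi=(1+\beta)/(1-\beta)$. By Lemma 3.2, its share takes every value in $[2/3,1)$.

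**Problem 3.5.** Does $\mathcal G(\|\cdot\|)$ have a share for every norm, regular or not?

## 4 Scalarization for norms depending on the point

The share in Corollary 3.4(1) is asymptotic to $\sqrt{2\pi}\,n^{3/2}e^{-n}$. Its proof uses the very different sizes of the coordinates of a typical efficient point. We now remove this effect by allowing each point to choose its norm from a class invariant under rescaling of the coordinates.

The resulting family $\mathcal G$ is the union of the families $\mathcal G(\|\cdot\|)$ over the class. By Proposition 2.1, $\mathrm{Sc}(A_N,\mathcal G)$ consists of the Benson points at which SSP holds for at least one norm of the class. For every $z$, the regions $Z(g,z)$ run through the same sets $Z(g):=Z(g,\mathbf 1)$, $g\in\mathcal G$.

Let $\nu$ be an absolute norm with $\nu(e_i)=1$ for all $i$. Let $\mathcal G_\nu$ be the family obtained from all weighted norms $x\mapsto\nu(w\circ x)$, $w\in\mathbb R^n_{++}$. Put

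$$M=\mathbb E\,\nu(\zeta),\qquad L=\max_{|x|=1}\nu(x)\ge1.$$

**Theorem 4.1.** *Let $\nu$ be an absolute norm on $\mathbb R^n$ with $\nu(e_i)=1$ for all $i$. Then*

$$n^{-\kappa L^2}e^{-n+M}\le\underline s(\mathcal G_\nu)\le\overline s(\mathcal G_\nu)\le n^{\kappa L^2}e^{-n+M}.$$

*Proof. Step 1: the lower bound.* Take $\alpha=1-1/n$ and $g(x)=\mathbf 1\cdot x+\alpha\nu(x)\in\mathcal G_\nu$. Then $Z(g)\subset Q_n$, so $\underline p(t,\theta)\ge e^{-t\,\mathrm{vol}\,Z(g)}$. Lemma 3.1 gives $\underline s(\mathcal G_\nu)\ge1/\mathrm{vol}\,Z(g)$. By (2) with $F=-\nu$, and since $M\le n$,

$$\mathrm{vol}\,Z(g)\le\int_{\mathbb R^n_+}e^{-g(y-\mathbf 1)}\,dy=e^n\,\mathbb Ee^{-\alpha\nu(\zeta)}\le e^{n-M+1}n^{2L^2}.$$

*Step 2: reduction to $n!$ regions.* Put $\gamma(x)=\mathbf 1\cdot x+\nu(x)$, and let $P_j$ be the projection onto the first $j$ coordinates. Take $g(x)=f\cdot x+\nu(w\circ x)$ in $\mathcal G_\nu$, so that $f_i>w_i$. If $f_1\ge\dots\ge f_n$ and $f_{n+1}=0$, monotonicity of $\nu$ and sublinearity of $\gamma$ give

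$$g(x)\le\gamma(f\circ x)\le\sum_{j=1}^n(f_j-f_{j+1})\,\gamma(P_jx).$$

Thus $Z(g)$ contains the set

$$B=\{y\in\mathbb R^n_+:\gamma(P_j(y-\mathbf 1))\le0\text{ for }j=1,\dots,n\},$$

which satisfies $Q_1\subset B\subset Q_n$. There is one such set for each ordering of the coordinates of $f$. If all of them have volume at least $V$, then $\overline p(t,\theta)\le\min(1,n!\,e^{-tV})$. Consequently,

$$\overline s(\mathcal G_\nu)\le(1+\log n!)/V.$$

Permuting coordinates changes neither $M$ nor $L$. It therefore suffices to prove

$$\log\mathrm{vol}\,B\ge n-M-\kappa L^2\log n. \tag{6}$$

*Step 3: a set of admissible fluctuations.* Put $k=\lceil100L^2\log n\rceil$. If $k\ge n$, then (6) follows from $Q_1\subset B$. Assume $k<n$. Then $n\ge70$ and $k\ge400L^2$.

Put $b_j=\min(M,L\sqrt j)$, and $\delta_j=b_j-b_{j-1}$ for $k<j\le n$. Since $0\le\delta_j\le L/(2\sqrt{j-1})$, we have

$$\delta_j\le\tfrac1{40},\qquad\sum_j\delta_j\le M,\qquad|\delta|^2\le\tfrac14L^2\log n.$$

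Write $\zeta^j=P_j\zeta-P_k\zeta$. Let $U$ be the set of values of $(\zeta_{k+1},\dots,\zeta_n)\in[-1,\infty)^{n-k}$ that satisfy the following conditions for all $k<j\le n$:

- (a) $\sum_{k<i\le j}\zeta_i\le0$, and $\sum_{k<i\le n}\zeta_i\ge-1$;
- (b) $-\sum_{k<i\le j}\delta_i\zeta_i\le|\delta|^2/2+3\log n$;
- (c) $\nu(\zeta^j)\le b_j+2L^2+6\log n$.

With $m=n-k$, the density of $\sum_{i>k}\zeta_i$ on $[-1,0]$ is at least $m^me^{-m}/m!\ge1/(e\sqrt n)$. A sequence with nonpositive sum has a cyclic shift whose partial sums are all nonpositive: start just after a maximal partial sum (the classical cycle lemma). Hence (a) has probability at least $1/(en^{3/2})$.

Since $\mathbb Ee^{-\delta_i\zeta_i}=e^{\delta_i}/(1+\delta_i)\le e^{\delta_i^2/2}$, each inequality in (b) fails with probability at most $n^{-3}$. The same holds for (c), by $\mathbb E\nu(\zeta^j)\le b_j$ and (2) with $\alpha=1/2$. So $U$ has probability at least $e^{-1}n^{-3/2}-2n^{-2}\ge n^{-2}$. By (a), the joint density is at most $e^{-(n-k-1)}$ on $U$. Therefore

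$$\mathrm{vol}\,U\ge n^{-2}e^{n-k-1}.$$

*Step 4: mapping these fluctuations into $B$.* Choose $y_i\in[0,1/2]$ for $i\le k$. For $i>k$, put $y_i=(1-\delta_i)(1+\zeta_i)$, where $(\zeta_i)_{i>k}\in U$. Let $x=y-\mathbf 1$.

For $j\le k$, we have $P_jx\in-\mathcal C$, so $\gamma(P_jx)\le0$. Moreover, $\gamma(P_kx)\le-k/2+L\sqrt k$. For $i>k$ we have $x_i=(1-\delta_i)\zeta_i-\delta_i$. Hence, for $j>k$,

$$\begin{aligned}\gamma(P_jx-P_kx)&\le\sum_{k<i\le j}(1-\delta_i)\zeta_i-(b_j-b_k)+\nu(\zeta^j)+L|\delta|\\&\le b_k+\tfrac12|\delta|^2+L|\delta|+2L^2+9\log n\\&\le L\sqrt k+12L^2\log n.\end{aligned}$$

By sublinearity,

$$\gamma(P_jx)\le-\frac k2+2L\sqrt k+12L^2\log n\le-\frac k2+\frac k{10}+\frac{12k}{100}<0.$$

Thus $y\in B$. Using $\log(1-\delta_i)\ge-\delta_i-\delta_i^2$, we obtain

$$\mathrm{vol}\,B\ge2^{-k}\prod_{i>k}(1-\delta_i)\;\mathrm{vol}\,U\ge2^{-k}e^{-M-|\delta|^2}n^{-2}e^{n-k-1}.$$

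This proves (6). ∎

**Corollary 4.2.**

1. *Fix $1<p<\infty$ and put $c_p=(\int_0^\infty|s-1|^pe^{-s}ds)^{1/p}$. For the class of all weighted $\ell_p$ norms, the lower and upper shares are both $\exp(-n+(c_p+o(1))n^{1/p})$ as $n\to\infty$.*
2. *Let $\Lambda\ge1$. For the class of all absolute norms with $\big\|\sum_ie_i/\|e_i\|\big\|\le\Lambda$, the upper share is at most $n^{\kappa\Lambda}e^{-n}$.*

*Proof.* (1) Jensen's inequality gives $M\le c_pn^{1/p}$. The law of large numbers and Fatou's lemma give $M\ge(c_p-o(1))n^{1/p}$. Finally, $L^2=n^{\max(0,\,2/p-1)}$, so $L^2\log n=o(n^{1/p})$.

(2) Let $\nu(x)=\max\{\phi\cdot x:\|\phi\|_\infty\le1,\ \|\phi\|_1\le\Lambda\}$. Take a norm of the class and put $w_i=\|e_i\|$. Each element of its dual ball is $w\circ\phi$ for such a $\phi$. Hence $\|x\|\le\nu(w\circ x)$, with equality at every $e_i$. Every point selected with this norm is thus selected by $\mathcal G_\nu$. Now apply Theorem 4.1, with $L^2\le\Lambda$ and $M\le\Lambda\,\mathbb E\|\zeta\|_\infty\le\Lambda(2+\log n)$. ∎

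An inner product norm need not be absolute, and such norms have $n(n+1)/2$ parameters instead of $n$. Nevertheless, they improve on the weighted $\ell_2$ norms by at most a polynomial factor.

**Theorem 4.3.** *Let $\mathcal G_{\rm ip}$ be the family obtained from all inner product norms on $\mathbb R^n$. Then*

$$n^{-\kappa}e^{-n+\sqrt n}\le\underline s(\mathcal G_{\rm ip})\le\overline s(\mathcal G_{\rm ip})\le n^{\kappa}e^{-n+\sqrt n}.$$

*Proof.* We have $\mathbb E\zeta_i^2=1$ and $\mathbb E\zeta_i^4=9$. Applying $\sqrt s\ge(3s-s^2)/2$ to $s=|\zeta|^2/n$ gives $\mathbb E|\zeta|\ge\sqrt n-4/\sqrt n$. The lower bound now follows from Theorem 4.1 with $\nu=|\cdot|$.

For the upper bound, we first prove that every $g\in\mathcal G_{\rm ip}$ satisfies

$$\mathrm{vol}(Z(g)\cap Q_{n+1})\ge V:=\frac{e^{n-\sqrt n}}{300n^2}. \tag{7}$$

*Step 1: a normal form.* Write $g(x)=f\cdot x+\|x\|$ with $\|x\|^2=x^\top Hx$, and put $G=ff^\top-H$. All entries of $G$ are positive, since $|H_{ij}|\le\|e_i\|\|e_j\|<f_if_j$. Also, $G$ is negative definite on $f^\perp$, so it has at most one nonnegative eigenvalue. By the Perron–Frobenius theorem,

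$$G=\mu(dd^\top-T),$$

where $\mu>0$, $d\in\mathbb R^n_{++}$, $|d|=1$, $T$ is positive semidefinite, and $Td=0$. Since $G_{ii}>0$, we have $T_{ii}\le d_i^2$.

Put $\Phi(x)=d\cdot x-\sqrt{x^\top Tx}$. On the convex set $\{\Phi>0\}$ we have $x^\top Gx>0$, that is, $|f\cdot x|>\|x\|$. This set contains $d$, and $f\cdot d>0$. So $f\cdot x>\|x\|$ throughout it, and

$$y\ge0,\quad\Phi(\mathbf 1-y)>0\quad\Longrightarrow\quad y\in Z(g).$$

*Step 2: a test simplex.* Let $\xi$ be uniform on $\Sigma=\{\xi\ge0:\sum_i\xi_i\le n+1\}$. It has mean $\mathbf 1$ and covariance $((n+1)I-\mathbf 1\mathbf 1^\top)/(n+2)\preceq I$. Put

$$c=1-\frac1{4\sqrt n},\qquad D=\mathrm{diag}(1-cd_i),\qquad x=\mathbf 1-D\xi=cd-D(\xi-\mathbf 1).$$

Then $\mathbb E\,d\cdot x=c$. By the Cauchy–Schwarz inequality, $1\le\sum_id_i\sum_id_i^3\le\sqrt n\sum_id_i^3$. Since $Td=0$, we obtain

$$\mathbb E\,x^\top Tx\le\mathrm{tr}(DTD)\le\sum_i(1-cd_i)d_i^2\le1-\frac c{\sqrt n}.$$

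As $c\ge3/4$, it follows that

$$\mathbb E\Phi(x)\ge c-1+\frac c{2\sqrt n}\ge\frac1{8\sqrt n}.$$

On the other hand, $x\le\mathbf 1$ coordinatewise, so $\Phi(x)\le\sum_id_i\le\sqrt n$. Therefore $\mathbb P(\Phi(x)>0)\ge1/(8n)$.

Every diagonal entry of $D$ is at least $1/(4\sqrt n)$, and at most one $d_i$ exceeds $3/4$. Since $\log(1-s)\ge-s-2s^2$ on $[0,3/4]$, we get $\det D\ge e^{-\sqrt n-2}/(4\sqrt n)$. Also $\mathrm{vol}\,\Sigma=(n+1)^n/n!\ge e^n/\sqrt{n+1}$ and $D\Sigma\subset Q_{n+1}$. Hence

$$\mathrm{vol}(Z(g)\cap Q_{n+1})\ge\frac{\det D\cdot\mathrm{vol}\,\Sigma}{8n}\ge\frac{e^{n-\sqrt n}}{32e^2n\sqrt{n(n+1)}}\ge V.$$

*Step 3: all norms at once.* Each $Z(g)$ is cut out of the orthant by one linear and one quadratic inequality. These sets therefore form a class of VC dimension $O(n^2)$.

Apply (B) to the uniform measure on $Q_{n+1}$, with $\varepsilon=V/(n+1)^n$. By (7), there is $j_0\le\kappa n^3(\log n)/\varepsilon$ such that $j_0$ independent points meet every $Z(g)$ with probability at least $1/2$. Splitting the points into groups of size $j_0$ gives

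$$\overline p(t,\theta)\le\sum_{j\ge0}2^{-\lfloor j/j_0\rfloor}\,\mathbb P\big(\#(\Pi_t\cap Q_{n+1})=j\big).$$

Each probability on the right has integral $(n+1)^{-n}$ over $t>0$. By Lemma 3.1,

$$\overline s(\mathcal G_{\rm ip})\le\frac{2j_0}{(n+1)^n}\le\kappa n^5(\log n)\,e^{-n+\sqrt n}.\qquad∎$$

Theorem 4.3 does not extend to norms that are merely close to an inner product norm.

**Example 2.** Let $\delta>0$ and $E=\{x:(\mathbf 1\cdot x)^2+\delta|x|^2\le1\}$. Consider the norm with unit ball $\mathrm{co}(E\cup\{\pm e_1,\dots,\pm e_n\})$. It is within a factor $\sqrt{1+\delta}$ of an inner product norm, and its family has share $1$.

*Proof.* The ball lies between $E$ and $\sqrt{1+\delta}\,E$. The dual ball is $[-1,1]^n\cap E^\circ$, where $E^\circ$ is the polar of $E$. Since $\max_E|\mathbf 1\cdot x|<1$, the point $-\mathbf 1$ is interior to $E^\circ$. Hence $\|e_i\|=1$, and $W$ contains a neighbourhood of $0$ in $\mathbb R^n_+$. The norm is therefore regular with $k_\pi=n-1$ for every $\pi$, and Theorem 3.3 applies. ∎

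**Problem 4.4.** Let $1<p<2$. Does the estimate in Corollary 4.2(1) remain valid for the class of all norms on $\mathbb R^n$ that embed isometrically in $L_p$?

## 5 Conclusions

On finite sets with the componentwise order, the hypothesis SSP in the characterization of Benson points in [10] cannot be weakened. On large uniform samples, for the usual norms other than $\ell_1$, it holds at a share of the Benson points that is exponentially small in the number of objectives. Choosing the weights of an $\ell_p$ norm, $1<p<\infty$, or an entire inner product, separately for each point changes only the second-order term of the exponent, and we have found that term in both cases. A fixed absolute or strictly convex norm has share one exactly when it is additive on every facet of the orthant.

All estimates take $N\to\infty$ before $n$ varies, and we give no rate of convergence in $N$. For nonregular norms, and for norms depending on the point, we bound the expected counts but do not prove that a limit exists.
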